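# One Disputed Outcome Makes Co-opetition Equilibria Hard to Compute

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allies facing a common opponent may agree on almost everything. For zero-sum adversarial team games with a mediator, Zhang showed that a team-maximizing Co-opetition Equilibrium (CoE) can be computed by linear programming when the teammates' utilities are consistent, and asked which relaxations remain tractable. We show that changing one outcome already causes hardness. We study explicit three-player zero-sum games in which the two teammates have equal utilities at every outcome but one. The discrepancy there is at most $\eta$ times that outcome's payoff distance from any other, so the teammates also rank all outcomes identically. For every fixed $\eta\in(0,1)$, finding an $\varepsilon$-CoE of such a game, with $\varepsilon$ given in binary, is PPAD-complete. Deciding whether some exact CoE gives the team nonnegative utility is $\exists\mathbb R$-complete. Our main tool is an $m\times m$ game, with common payoffs outside one cell, whose correlated equilibrium is unique and fully mixed and stays so under small perturbations. Finding a CoE takes polynomial time if the dispute is removed or any player has only one action.

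**Keywords:** Co-opetition; Adversarial team games; Correlated equilibrium; Computational complexity

## 1 Introduction

Two agencies that guard a port may value every possible event in the same way, except that one would receive slightly more credit for a particular joint arrest. Their contest with a smuggler is an *adversarial team game* [18]. If the agencies have identical utilities and can correlate their actions, they act as one player, and the game is a linear program [6].

Zhang [19] introduced the *Co-opetition Equilibrium* (CoE) for teams with different utilities. The team plays a correlated equilibrium against the adversary's strategy, and the adversary best-responds. That work shows that finding a CoE is PPAD-complete and that computing a Team-Maximizing CoE (TMCoE) is NP-hard. It also shows that linear programming suffices in zero-sum games with *consistent* utilities. It names approximate and ordinal consistency as relaxations, and leaves open which relaxations admit efficient algorithms.

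The hard instances in [19] allow the teammates to disagree arbitrarily, so they say little about our two agencies. Moreover, one teammate in those instances has a single action, and such games are easy when only one outcome is disputed (Section 6). A lower bound near consistency must therefore use two active teammates and withstand their ability to correlate.

**Contributions.** Our hardness results concern explicitly given three-player zero-sum games.

1. For every $m\ge2$, we construct an $m\times m$ game with common payoffs outside one cell whose only correlated equilibrium is independent uniform play. We prove a quantitative stability bound for it (Theorem 1).
2. We prove that finding an $\varepsilon$-CoE, with $\varepsilon$ in binary, is PPAD-complete even if the teammates' utilities differ at only one outcome, order all outcomes identically, and have payoff differences that agree up to an arbitrarily small relative error (Theorem 2).
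3. For the same games, we prove that deciding whether an exact TMCoE has nonnegative team utility is $\exists\mathbb R$-complete (Theorem 3). This strengthens the NP-hardness in [19] while restricting the instances.
4. We observe that the number of disputed outcomes and the number of active players in Theorem 2 are both minimal, unless PPAD is solvable in polynomial time (Proposition 1).

The reductions use payoffs with polynomially many bits. We do not claim hardness at inverse-polynomial accuracy for payoffs scaled to $[0,1]$.

## 2 Preliminaries

Players 1 and 2 form the team, and player 3 is the adversary. An *outcome* is a pure action profile. Utilities are rational and satisfy $u_1+u_2+u_3=0$. We write $U=(u_1+u_2)/2$ and extend utilities to distributions by taking expectations.

For a bimatrix game $(A',B')$ and a nonnegative matrix $x$, define the *gains*
$$D_1(a,a')=\sum_b x_{ab}(A'_{a'b}-A'_{ab}),\qquad D_2(b,b')=\sum_a x_{ab}(B'_{ab'}-B'_{ab}).$$
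We call $x$ **$\delta$-obedient** if every gain is at most $\delta$. A **correlated equilibrium (CE)** is a $0$-obedient probability distribution. Adding a constant to all entries of either payoff matrix changes no gain.

**Definition 1** ([19] for $\varepsilon=0$). Let $x$ be a distribution over joint team actions and $y$ a mixed strategy of the adversary. The pair $(x,y)$ is an **$\varepsilon$-CoE** if

1. $u_3(x,y)\ge u_3(x,y')-\varepsilon$ for all $y'$, and
2. $x$ is $\varepsilon$-obedient for $(u_1(\cdot,\cdot,y),u_2(\cdot,\cdot,y))$.

A **CoE** is a $0$-CoE. A **TMCoE** is a CoE that maximizes $U$.

Utilities are **consistent** if each teammate $i$ has a constant $k_i>0$ such that every change of her own action changes $u_1+u_2$ by $k_i$ times the change in $u_i$. Equal utilities are consistent with $k_i=2$.

In $\mathbb R^m$, let $\mathbf 1$ be the all-ones vector and $e_1$ the first unit vector. Put
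$$\pi=\mathbf 1/m,\qquad E=e_1e_1^\top,\qquad E^\circ=E-\pi\pi^\top,\qquad V=\{v:\ v\perp\mathbf 1,\ v(1)=0\}.$$
A vector is *constant* if it is a multiple of $\mathbf 1$. Norms are entrywise maxima, $\langle\cdot,\cdot\rangle$ is the entrywise inner product, and $t^+=\max(t,0)$.

The notation $O(\cdot)$ hides factors of size at most $2^{\mathrm{poly}}$ in the length of the data fixed so far. These factors never depend on the parameter being chosen. Thus every "sufficiently large" or "sufficiently small" parameter needs only polynomially many bits. We use two standard consequences of Cramer's rule. The inverse of a nonsingular rational matrix has norm at most $2^{\mathrm{poly}}$, and a positive optimal value of a rational linear program is at least $2^{-\mathrm{poly}}$.

## 3 The Effect of One Utility Difference Among Team Players

Consider the following game between the two teammates.

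| | column 1 | column 2 |
|---|---|---|
| row 1 | $2,\,-2$ | $-1,\,-1$ |
| row 2 | $1,\,1$ | $0,\,0$ |

If the top-left payoffs were averaged, the team could play the bottom-left cell. As it stands, best responses cycle through all four cells, and the only CE is uniform. We now show that one disputed cell can have this effect in a game of any size.

Let $L$ be the symmetric $m\times m$ matrix with zero row sums, with $L_{ab}=2$ if $|a-b|=1$ and $L_{ab}=1$ if $|a-b|>1$. Its kernel consists of the constant vectors. On $\mathbf 1^\perp$ it equals $-P-mI$, where $P$ is the Laplacian of the path on $m$ vertices.

**Lemma 1.** *For $m\ge2$, one can compute in polynomial time a rational matrix $A$ such that:*

- *(a) $A\mathbf 1=0$;*
- *(b) $A+A^\top=2E^\circ$;*
- *(c) $LA$ is symmetric, and negative definite on $\mathbf 1^\perp$;*
- *(d) $A$ and $A^\top$ are injective on $\mathbf 1^\perp$, and $\mathbb R^m=A(\mathbf 1^\perp)\oplus\mathbb R\mathbf 1$.*

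*Proof.* The curve $\psi(t)=e^{tL}e_1$ converges exponentially to $\pi$. Set
$$A=-2\int_0^\infty\psi(t)\,\psi'(t)^\top dt .$$
Since $\mathbf 1^\top\psi'=0$, we get (a). Integrating $(\psi\psi^\top)'$ gives (b).

Next, $LA=-2\int_0^\infty\psi'\psi'^\top dt$ is symmetric and negative semidefinite. Suppose $v\perp\mathbf 1$ and $v^\top LAv=0$. Then $v^\top\psi(t)$ is constant in $t$, so it equals $v^\top\pi=0$. Hence $e_1^\top L^kv=0$ for all $k\geq0$, and so $e_1^\top P^kv=0$ for all $k\ge0$. The matrix $P$ is tridiagonal with nonzero entries next to the diagonal, so the vectors $P^ke_1$ span $\mathbb R^m$. Thus $v=0$, proving (c).

By (c), $Av$ is not constant for any nonzero $v\perp\mathbf 1$. This gives the injectivity of $A$ and the direct sum. If $v\perp\mathbf 1$ and $A^\top v=0$, then $v$ is orthogonal to both summands, so $v=0$. This proves (d).

Finally, $A$ solves the rational linear system consisting of (b) and $LA=A^\top L$. The difference $D$ of two solutions is skew-symmetric and satisfies $LD+DL=0$. Diagonalizing $L$ shows that $D$ is a multiple of $\mathbf 1\mathbf 1^\top$, so $D=0$. Gaussian elimination therefore computes $A$. ∎

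From now on, let
$$B=-A^\top,\qquad S=(A-A^\top)/2,$$
so that $A=S+E^\circ$ and $B=S-E^\circ$. Up to additive constants, $(A,B)$ is the game $(S+E,S-E)$, which has one disputed cell. For $m=2$, doubling the latter gives the table above.

By (d), there is a unique $r\perp\mathbf 1$ such that $Ar-e_1$ is constant. This vector appears in both reductions.

**Theorem 1.** *There is $\kappa=2^{-\mathrm{poly}(m)}$ such that the following holds whenever $\|A'-A\|\le\kappa$ and $\|B'-B\|\le\kappa$.*

1. *There is exactly one pair of vectors $p,q$, each with coordinate sum 1, such that $A'q$ and $B'^\top p$ are constant. Both vectors are positive.*
2. *Every $\delta$-obedient matrix $x\ge0$ of total mass $|x|$ satisfies $x=|x|\,pq^\top+O(\delta)$.*

*In particular, $pq^\top$ is the only CE of $(A',B')$. For $(A,B)$ itself, $p=q=\pi$.*

We call $(p,q)$ *the equilibrium* of $(A',B')$.

*Proof.* For small $\kappa$, Lemma 1(c) implies that $LA'$ and $LB'^\top$ restrict to invertible maps of $\mathbf 1^\perp$, with inverses of norm $O(1)$. Also $A\pi=B^\top\pi=0$. The equations $LA'q=0$ and $LB'^\top p=0$ therefore have unique solutions of coordinate sum 1, and both are $\pi+O(\kappa)$. This proves part 1. Subtracting constants of size $O(\kappa)$ from the payoffs, we may assume $A'q=0$ and $p^\top B'=0$.

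We construct positive weights under which the gains sum to zero. Put $L_1=L-\mathbf 1p^\top L$. Then
$$L_1=L+O(\kappa),\qquad L_1\mathbf 1=0,\qquad p^\top L_1=0 .$$
By Lemma 1(d), $B'$ is injective on $\mathbf 1^\perp$, with inverse of norm $O(1)$. It maps $\mathbf 1^\perp$ into $p^\perp$, and hence onto $p^\perp$. The columns of $L_1A'$ lie in $p^\perp$, so there is a matrix $L_2$ with
$$L_2\mathbf 1=0,\qquad L_1A'+B'L_2^\top=0 .$$
Lemma 1(c) gives $LA+BL=0$. Thus $B'(L_2^\top-L)=O(\kappa)$, and so $L_2=L+O(\kappa)$. For small $\kappa$, all off-diagonal entries of $L_1$ and $L_2$ lie in $[1/2,3]$.

Because both matrices have zero row sums,
$$\sum_{a\ne a'}L_1(a,a')D_1(a,a')+\sum_{b\ne b'}L_2(b,b')D_2(b,b')=\langle x,\ L_1A'+B'L_2^\top\rangle=0 .$$
Every gain is at most $\delta$, so every gain has absolute value $O(\delta)$.

Let $x_a$ be row $a$ of $x$, written as a column vector, and let $\mu_a$ be its mass. The entries of $A'x_a$ differ by $O(\delta)$, so $LA'(x_a-\mu_aq)=O(\delta)$. Since $x_a-\mu_aq\perp\mathbf 1$, we obtain $x_a=\mu_aq+O(\delta)$. In the same way, each column of $x$ equals its mass times $p$, up to $O(\delta)$. Summing the columns gives $\mu=|x|p+O(\delta)$, and part 2 follows. ∎

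## 4 Games with One Disputed Outcome

**Definition 2.** Let $\eta\in(0,1)$. A three-player zero-sum game is an **$\eta$-dispute game** if there is an outcome $o^*$ such that, for every outcome $o\ne o^*$,
$$u_1(o)=u_2(o)\qquad\text{and}\qquad |u_1(o^*)-u_2(o^*)|\le\eta\,|U(o^*)-U(o)| .$$

In such a game, the difference in $u_i$ between any two outcomes is within a factor $1\pm\eta/2$ of the difference in $U$. Hence $u_1$, $u_2$ and $U$ order all outcomes identically, including ties. The utilities are thus consistent in the ordinal sense, and consistent up to a small relative error.

### 4.1 Construction

We build a game in which the adversary chooses a small common perturbation of $(A,B)$. Let $W:\mathbb R^N\to\mathbb R^{m\times m}$ be a rational affine map with $N\ge1$ and $\|W(\xi)\|\le\kappa/2$ on the cube $[0,1]^N$. Let $K$ be a large integer. The game $\Gamma(W,K)$ is defined as follows.

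The adversary has actions $0,1,\dots,N$. For a mixed strategy $y$, define
$$\xi_k(y)=K^2\Big(y_k-\frac1{N+1}\Big)\quad(1\le k\le N),\qquad d(y)=(N+1)y_0=1-\frac{N+1}{K^2}\sum_k\xi_k(y).$$
For large $K$, each $\xi$ in the cube comes from a unique mixed strategy $y(\xi)$. We specify payoffs as affine functions of $y$. Evaluating them at pure actions gives the payoff table.

Player 2 has $m$ columns. Player 1 has $m$ *ordinary rows* and $2N$ *guard rows*.

- On ordinary rows, the payoff matrices are $\bar U(y)+d(y)E$ for player 1 and $\bar U(y)-d(y)E$ for player 2, where
$$\bar U(y)=S+W(\xi(y))+K\,(d(y)-1)E^\circ .$$
- There is one guard row for each of the $2N$ functions $\varphi(\xi)=\xi_k-1$ and $\varphi(\xi)=-\xi_k$. Against every column, it pays each teammate $K^7\varphi(\xi(y))-K^3$.

The guards confine the adversary to the cube. The last term of $\bar U$ is negligible on the cube, but it separates the disputed outcome from all other outcomes.

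Payoffs on ordinary rows are $O(K^2)$. We take $K$ large enough that their absolute values are at most $K^3/2$.

**Lemma 2.** *For every $\eta\in(0,1)$ and all sufficiently large $K$, $\Gamma(W,K)$ is an $\eta$-dispute game.*

*Proof.* The function $d$ vanishes at the pure actions $1,\dots,N$. So the only disputed outcome is $o^*=(1,1,0)$, where $u_1-u_2=2(N+1)$.

For any other outcome $(a,b,l)$ in an ordinary row,
$$U(o^*)-U(a,b,l)=c_2K^2+c_1K+O(1),$$
where $c_1$ and $c_2$ do not depend on $K$. If $l=0$, then $c_1=N$. Otherwise $c_1=N(1-m^{-2})+E^\circ_{ab}\ge1/2$. The rational number $c_2$ is either zero or at least $2^{-\mathrm{poly}}$ in absolute value. In both cases, the difference has absolute value at least $K/4$ for large $K$.

At every pure action of the adversary, $|\xi_k|\ge K^2/(N+1)$. So all guard payoffs have absolute value at least $K^8$ for large $K$. It now suffices that $K\ge8(N+1)/\eta$. ∎

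### 4.2 Equilibria of the Construction

**Lemma 3.** *Let $K$ be sufficiently large, and let $(x,y)$ be an $\varepsilon$-CoE of $\Gamma(W,K)$ with $\varepsilon\le1/K$. Let $\hat\xi$ be the point of the cube nearest to $\xi=\xi(y)$. Let $(p,q)$ be the equilibrium of $(A+W(\hat\xi),B+W(\hat\xi))$. Then:*

1. *$p^\top\big(W(\hat\xi)-W(\xi')\big)q\le O(1/K)$ for every $\xi'$ in the cube;*
2. *$U(x,y)=p^\top(S+W(\hat\xi))q+O(1/K)$;*
3. *if $\varepsilon=0$ and $\xi$ lies in the cube, then $x$ uses no guard row.*

*Proof.* Let $\bar x$ be the restriction of $x$ to ordinary rows. Let $\omega_\varphi$ be the probability of guard $\varphi$, and put $\omega=\sum_\varphi\omega_\varphi$.

If $\varphi(\xi)\le0$, the constraint for deviating from that guard to row 1 gives
$$\omega_\varphi\big(K^7|\varphi(\xi)|+K^3/2\big)\le\varepsilon. \tag{1}$$
This proves part 3. It also gives $K^7\sum_\varphi\omega_\varphi\varphi(\xi)\ge-2N\varepsilon$.

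For $\xi'$ in the cube, the adversary's condition implies $U(x,y)-U(x,y(\xi'))\le\varepsilon$. Since every $\varphi(\xi')\le0$, we obtain
$$\langle\bar x,\ \bar U(y)-\bar U(y(\xi'))\rangle+K^7\sum_\varphi\omega_\varphi|\varphi(\xi')|\le(2N+1)\varepsilon. \tag{2}$$
The first term is at least $-K^3$. Taking $\xi'$ to be the center of the cube shows that $\omega=O(K^{-4})$.

Some ordinary row therefore has probability at least $1/(2m)$. The constraint for deviating from it to guard $\varphi$ gives
$$K^7\varphi(\xi)-K^3\le K^3/2+2m\varepsilon .$$
Thus $\varphi(\xi)\le2K^{-4}$ for all $\varphi$, and $\xi=\hat\xi+O(K^{-4})$. Consequently,
$$d(y)=1+O(K^{-2}),\qquad \bar U(y)=S+W(\hat\xi)+O(1/K).$$
Likewise, $\bar U(y(\xi'))=S+W(\xi')+O(1/K)$ on the cube.

Guard rows contribute nothing to the gains of player 2, because their payoffs do not depend on the column. Hence $\bar x$ is $O(1/K)$-obedient for $(A+W(\hat\xi),B+W(\hat\xi))$. Theorem 1 gives $\bar x=pq^\top+O(1/K)$, and part 1 follows from (2).

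For part 2, it remains to bound the guards' contribution to $U(x,y)$. By (1), a guard with $\varphi(\xi)\le0$ contributes at most $2\varepsilon$ in absolute value. Any other guard has probability $O(K^{-4})$ and payoff at most $K^3$ in absolute value. ∎

## 5 Complexity of CoE with One Disputed Outcome

### 5.1 Finding a CoE

For an affine map $G:\mathbb R^N\to\mathbb R^N$, call $\xi\in[0,1]^N$ a **$\tau$-solution** if $G(\xi)^\top(\xi-\xi')\le\tau$ for all $\xi'\in[0,1]^N$. For $\tau=0$, this means that $G_k(\xi)>0$ forces $\xi_k=0$ and $G_k(\xi)<0$ forces $\xi_k=1$.

The perturbations that we use make the adversary face a map of the form
$$G(\xi)=(Q+gh^\top)\xi+c,\qquad Q=Q^\top. \tag{3}$$
The symmetric part comes from the common payoffs, and the rank-one part comes from the dispute.

**Lemma 4.** *Given rational $Q,g,h,c$ and $\tau>0$ in binary, finding a $\tau$-solution for (3) is PPAD-hard.*

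*Proof.* We use the following result of Mehta [13, Theorem 14]. Given a circuit for $F:[0,1]^2\to[0,1]^2$ built from rational constants, addition, maximum and multiplication by rational constants, finding a fixed point of $F$ is PPAD-hard.

*Rounding.* It suffices to prove hardness for $\tau=0$. Indeed, a $\tau$-solution satisfies, for each $k$,
$$\min(\xi_k,\ G_k)\le\sqrt\tau,\qquad\min(1-\xi_k,\ -G_k)\le\sqrt\tau .$$
Select a term attaining each minimum. Minimize a common nonnegative upper bound on the selected terms over the cube. For sufficiently small $\tau$, this linear program has value zero and yields a $0$-solution.

*Normalizing the circuit.* Using $\max(s,t)=t+(s-t)^+$, write the circuit as gates $a_j=\ell_j^+$ for $j=1,\dots,n-2$. Here $\ell_j$ is affine in the input $z=(z_1,z_2)$ and in $a_1,\dots,a_{j-1}$. There are affine output forms $o_1,o_2$ whose values $f_i(z)$ on the evaluated circuit are fixed positive multiples of $z_i-F_i(z)$. Rescale the gates in order, and then the outputs, so that the absolute coefficients of each form, including its constant, sum to at most $1/2$. Note that
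$$z_i=0\ \Rightarrow\ f_i(z)\le0,\qquad z_i=1\ \Rightarrow\ f_i(z)\ge0. \tag{4}$$

For sufficiently small $\delta\le1/16$, it suffices to find $z$ with $|f_1(z)|,|f_2(z)|\le22\delta$. We can then fix the signs of all $\ell_j$ at $z$ and minimize $\max_i|f_i|$ by linear programming. The optimum is zero, which gives a fixed point.

*The map $G$.* Append two gates, with $\ell_{n-1}=o_1$ and $\ell_n=4\delta-a_{n-1}/4$. Treat $z_1,z_2$ and $a_j,b_j$ for $j\le n$ as free variables in $[0,1]$. Define
$$\Phi=\sum_{j=1}^n\delta^j\Big(\frac{a_j^2+b_j^2+\ell_j^2}{2}-(a_j-b_j)\ell_j\Big)+\delta^{n+1}z_1(2\delta-a_n).$$
Let $G$ be $\nabla\Phi$ with $o_2$ added to the $z_2$-coordinate. This map has the form (3). Consider any $0$-solution.

Since $G_{b_j}=\delta^j(b_j+\ell_j)$ and $|\ell_j|\le1/2$, we have $b_j=(-\ell_j)^+$. Thus the derivative of the $j$th bracket with respect to $\ell_j$ is $\rho_j:=\ell_j^+-a_j$. It follows that $G_{a_j}=\delta^j(a_j-\ell_j+\lambda_j)$, where
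$$\lambda_n=-\delta z_1,\qquad\lambda_j=\sum_{k>j}\delta^{k-j}\rho_k\frac{\partial\ell_k}{\partial a_j}\quad(j<n).$$
Since $|\rho_k|\le1$, we have $|\lambda_j|\le\delta$. The solution conditions then give
$$a_j=(\ell_j-\lambda_j)^+,\qquad|\rho_j|\le|\lambda_j|\le\delta. \tag{5}$$
By induction, each $a_j$ is within $2\delta$ of its true circuit value at $z$. Hence $|o_i-f_i(z)|\le\delta$.

*The second equation.* We have $|\partial\Phi/\partial z_2|\le\delta$, so $|G_{z_2}-f_2(z)|\le2\delta$. If $f_2(z)>2\delta$, then $z_2=0$. If $f_2(z)<-2\delta$, then $z_2=1$. Both cases contradict (4).

*The first equation.* Suppose $f_1(z)<-2\delta$. Then $\ell_{n-1}<-\delta$, so (5) gives $a_{n-1}=\rho_{n-1}=0$ and $a_n\ge4\delta$. The form $\ell_n$ involves no variable except $a_{n-1}$. Downward induction in (5) therefore gives $\rho_j=0$ for all $j\le n-1$. Thus $G_{z_1}=\delta^{n+1}(2\delta-a_n)<0$, and $z_1=1$. This contradicts (4).

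Suppose instead that $f_1(z)>22\delta$. Then $a_{n-1}>20\delta$, so $\ell_n<-\delta$ and $a_n=\rho_n=0$. Downward induction gives $\rho_j=0$ for all $j$. Thus $G_{z_1}=2\delta^{n+2}>0$, and $z_1=0$. This again contradicts (4).

Therefore $|f_1(z)|,|f_2(z)|\le22\delta$. ∎

**Theorem 2.** *For every fixed $\eta\in(0,1)$, finding an $\varepsilon$-CoE of an $\eta$-dispute game, with $\varepsilon>0$ given in binary, is PPAD-complete.*

*Proof.* Finding an $\varepsilon$-Nash equilibrium of a three-player game is in PPAD, also for $\varepsilon$ in binary [9, 10]. Such an equilibrium is an $\varepsilon$-CoE, because each gain is at most the corresponding player's regret. This proves membership.

For hardness, take an instance of Lemma 4 and put $m=N+3$. We first find vectors $v_l,w_k\perp\mathbf 1$, for $1\le k,l\le N$, such that
$$v_l(1)=h_l,\qquad w_k(1)=-g_k/2,\qquad w_k^\top Av_l=Q_{kl}/2. \tag{6}$$
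The space $V$ has dimension $N+1$ and meets $\operatorname{span}(r,e_1-e_2)$ in dimension at most one. Choose $n_1,\dots,n_N\in V$ independent modulo that span, and set $v_l=n_l+h_l(e_1-e_2)$. Then $r,v_1,\dots,v_N$ are independent. By Lemma 1(d), so are $\mathbf 1,e_1,Av_1,\dots,Av_N$. The conditions on each $w_k$ therefore form a solvable linear system.

Define
$$W(\xi)=\sum_k\xi_kW_k,\qquad W_k=-\theta Aw_k\mathbf 1^\top+\theta\,\mathbf 1(Av_k)^\top+\gamma_k\mathbf 1\mathbf 1^\top,$$
where $\gamma_k=\theta^2c_k+\theta\,\pi^\top A(w_k-v_k)$. Fix $\theta>0$ small enough that $\|W\|\le\kappa/2$ on the cube.

Since $A\pi=0$ and $B^\top=-A$, the equilibrium of $(A+W(\xi),B+W(\xi))$ is
$$p=\pi+\theta\sum_l\xi_lv_l,\qquad q=\pi+\theta\sum_l\xi_lw_l .$$
By Lemma 1(b) and (6),
$$v_l^\top Aw_k=2v_l(1)w_k(1)-w_k^\top Av_l=-g_kh_l-Q_{kl}/2 .$$
Consequently,
$$p^\top W_kq=\theta^2c_k+\theta^2\sum_l\xi_l\big(w_l^\top Av_k-v_l^\top Aw_k\big)=\theta^2G_k(\xi).$$

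By Lemma 3(1), every $(1/K)$-CoE of $\Gamma(W,K)$ yields a point $\hat\xi$ with
$$\theta^2G(\hat\xi)^\top(\hat\xi-\xi')\le O(1/K)$$
for all $\xi'$ in the cube. For sufficiently large $K$, this point is a $\tau$-solution, and Lemma 2 shows that the game is an $\eta$-dispute game. ∎

### 5.2 Team-Maximizing CoE

Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the existential theory of the reals. It contains NP.

**Theorem 3.** *For every fixed $\eta\in(0,1)$, deciding whether an $\eta$-dispute game has an exact CoE with $U\ge0$ is $\exists\mathbb R$-complete.*

*Proof.* The CoE conditions are polynomial inequalities, which gives membership.

Deciding whether a system of rational quadratic polynomials has a common zero in the unit ball is $\exists\mathbb R$-complete [15]. Add a slack variable to turn the ball into a sphere, then translate and scale. We obtain quadratics $\chi_i$ on $\mathbb R^N$, one of which is $\sum_k(\xi_k-\tfrac12)^2-\tfrac1{16}$. Put
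$$\Psi=-\sum_i\chi_i^2 .$$
Then $\Psi\le0$, all zeros of $\Psi$ lie inside the cube, and $\Psi\le-1/32$ on the boundary of the cube. We must decide whether $\Psi$ has a zero.

*Step 1: Encoding $\Psi$.* Write $\Psi$ as a sum of products $f_1f_2f_3f_4$ of affine functions, using one product per monomial. For each product, form the block
$$\alpha=\theta\begin{pmatrix}0\\0\\f_4\end{pmatrix},\qquad\beta=\theta\begin{pmatrix}-f_1\\0\\0\end{pmatrix},\qquad Z=\theta\begin{pmatrix}0&f_2&0\\0&0&f_3\\0&0&0\end{pmatrix}.$$
Stack the vectors and place the matrices along a diagonal. Add a zero coordinate if necessary so that the total dimension $n$ is even. Define
$$H(s,t,\xi)=s^\top(I+Z)t+s^\top\alpha+\beta^\top t .$$
For fixed $\xi$, the unique stationary point of $H$ in $(s,t)$ is
$$t=-(I+Z)^{-1}\alpha,\qquad s=-(I+Z^\top)^{-1}\beta. \tag{7}$$
Since $(I+Z)^{-1}=I-Z+Z^2$, the value of $H$ at this point is $\theta^4\Psi(\xi)$. By stationarity and the chain rule, its partial gradient in $\xi$ is $\theta^4\nabla\Psi(\xi)$.

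*Step 2: Embedding $H$ in the game.* Put $m=n+3$. By Lemma 1(b), the form $(v,w)\mapsto v^\top Aw$ is skew-symmetric on $V$. The dimension $n+1$ of $V$ is odd, so the form has a nonzero null vector. Every null vector $v$ satisfies $Av\in\operatorname{span}(\mathbf 1,e_1)$, and so is a multiple of $r$. Hence $r\in V$ and the form has rank $n$.

Choose rational $m\times n$ matrices $X,Y$, with columns in $V$, such that $X^\top AY=I$. Lemma 1(a,b) gives $\pi^\top Av=0$ for $v\in V$. Therefore
$$Ar=e_1-\pi,\qquad X^\top A\pi=X^\top Ar=0,\qquad\pi^\top AY=r^\top AY=0,\qquad A^\top X=-AX .$$
Define the affine map
$$W(\xi)=AYZX^\top A+AY\alpha\mathbf 1^\top+\mathbf 1\beta^\top X^\top A .$$
Fix $\theta>0$ small enough that $\|W\|\le\kappa/2$ on the cube.

Let $\xi$ lie in the cube, and let $|\sigma_1|,|\sigma_2|\le\kappa/2$. We claim that the equilibrium of $(A+W(\xi)+\sigma_1E,\ B+W(\xi)+\sigma_2E)$ is
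$$p=\pi+Xs+\frac{\sigma_2}{m}r,\qquad q=\pi+Yt-\frac{\sigma_1}{m}r, \tag{8}$$
with $s,t$ as in (7). These vectors satisfy $p(1)=q(1)=1/m$, $p^\top AY=s^\top$ and $X^\top Aq=t$. Thus, up to constant vectors,
$$(A+W+\sigma_1E)q=AY\big((I+Z)t+\alpha\big),$$
$$(B+W+\sigma_2E)^\top p=A^\top X\big((I+Z^\top)s+\beta\big).$$
Both right-hand sides vanish by (7), which proves the claim. The same identities give $p^\top Aq=s^\top t$ and, for every $\xi'\in\mathbb R^N$,
$$p^\top E^\circ q=0,\qquad p^\top(S+W(\xi'))q=H(s,t,\xi'). \tag{9}$$

Now consider $\Gamma(W,K)$ for large $K$. It is an $\eta$-dispute game by Lemma 2. Against $y(\xi)$, with $\xi$ in the cube, its ordinary rows form the bimatrix game above, up to additive constants. The parameters are
$$\sigma_1=(K+1)(d-1),\qquad\sigma_2=(K-1)(d-1),$$
and both are $O(1/K)$.

*Step 3: Soundness.* Let $(x,y)$ be an exact CoE, and put $\xi=\xi(y)$.

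If $\xi$ is outside the cube, then $\hat\xi$ is on its boundary. Lemma 3(2), together with (9) for $\sigma_1=\sigma_2=0$, gives
$$U(x,y)\le-\theta^4/32+O(1/K)<0 .$$

If $\xi$ is in the cube, Lemma 3(3) shows that no guard is used. Theorem 1 then gives $x=pq^\top$, with $p,q$ as in (8). By (9), $U(x,y)=\theta^4\Psi(\xi)$.

Thus every CoE has $U\le0$, and equality requires $\Psi(\xi)=0$.

*Step 4: Completeness.* Suppose $\Psi(\xi)=0$. Take $y=y(\xi)$ and $x=pq^\top$ from (8). Player 2 is indifferent among her columns, and player 1 is indifferent among her ordinary rows. Guard rows pay at most $-K^3$ and are worse.

By (9), $U(x,y')=H(s,t,\xi(y'))$ for every $y'$. This is an affine function of $\xi(y')$ with gradient $\theta^4\nabla\Psi(\xi)$. The gradient is zero because $\xi$ maximizes $\Psi$ on $\mathbb R^N$. The adversary is therefore indifferent among all actions, and $(x,y)$ is a CoE with $U=0$. ∎

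**Remark.** When the quadratic system is solvable, the proof identifies the adversary's TMCoE strategies with its solutions, through a rational affine map. Hence all TMCoEs of an $\eta$-dispute game can be irrational. Theorems 2 and 3 also hold with Nash equilibria in place of CoEs. Every $\varepsilon$-Nash equilibrium is an $\varepsilon$-CoE, and the CoE in Step 4 is a Nash equilibrium.

## 6 Efficient Computation at the Boundary

The following consequences of known algorithms show that the restrictions in Theorem 2 leave little room.

**Proposition 1.** *Consider a three-player zero-sum game in which $u_1=u_2$ outside one outcome $o^*$. Put $\Delta=|u_1(o^*)-u_2(o^*)|$.*

1. *A $(\Delta/2)$-CoE can be found in polynomial time. In particular, an exact CoE can be found if $\Delta=0$.*
2. *If some player has only one action, an exact CoE can be found in polynomial time.*

*Proof.* For part 1, solve the two-player zero-sum game with payoff $U$ between the whole team and the adversary. Every joint action in the team's support is a best response. So the team's strategy is $0$-obedient for the common payoff $U$. Replacing $U$ by $u_i$ changes each gain by at most $\Delta/2$.

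For part 2, if the adversary has one action, compute a CE by linear programming. Otherwise, assume by symmetry that player 2 has one action. Every Nash equilibrium of the bimatrix game $(u_1,-U)$ is then a CoE. The sum of these two matrices has at most one nonzero entry, and thus rank at most one. Such games can be solved in polynomial time [1]. ∎

Part 1 also explains the role of precision. Hardness can occur only at accuracies finer than the dispute. After our games are scaled to $[0,1]$, both the dispute and the required accuracy are exponentially small.

## 7 Discussion

### 7.1 Relationship to Team Games without a Mediator

With identical team utilities, computing a Nash equilibrium against a single adversary is CLS-complete at exponential precision [3], already for two teammates [4]. With two players on each side, it is PPAD-complete [5, 7]. These results depend on teammates randomizing independently. Giving each team a mediator turns those games into linear programs. In our games the mediator is available, but Theorem 1 prevents it from creating useful correlation.

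Threshold problems for Nash equilibria are known to be $\exists\mathbb R$-complete in three-player zero-sum games [8]. Theorem 3 permits correlation within the team and places the instance one outcome away from a linear program.

### 7.2 Relationship to Correlated Equilibria

Computing a CE was recently shown to be PPAD-complete in polytope games [2], where players may have exponentially many pure strategies. Our games are explicit. For each fixed adversary strategy, the team's CEs are described by a small linear program.

Weighted sums of obedience constraints, as used in Theorem 1, appear in the work of Hart and Schmeidler [12] and in Myerson's dual reduction [14]. Viossat [17] proved that having a unique CE is an open property. The perturbation argument in Theorem 1 is a quantitative instance of that result. The new ingredient is Lemma 1, which obtains uniqueness and full support from one disputed cell.

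### 7.3 Complexity Remarks

Mehta [13] used two-dimensional fixed points to prove hardness for bimatrix games that differ from zero-sum by a matrix of constant rank. We start from the same problem.

The gate penalties in Lemma 4 adapt those of Fearnley, Goldberg, Hollender and Savani [11]. In particular, we borrow their geometrically decreasing weights and their use of slack variables to stop a saturated gate from affecting its inputs. The guard rows follow the familiar practice of enforcing constraints through high-stakes auxiliary payoffs [9]. The triangular encoding of a polynomial in Theorem 3 is in the style of Valiant [16].

### 7.4 Future Work

We leave three questions open for games with one disputed outcome.

1. **Moderate accuracy.** If payoffs lie in $[0,1]$, can an $\varepsilon$-CoE be found in time polynomial in the game size and $1/\varepsilon$?
2. **Exact search.** Is finding an exact CoE FIXP-complete [10]?
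3. **Coarse equilibria.** Does hardness persist for the coarse CoE of [19]? Theorem 1 uses deviations that depend on the recommendation.

## 8 Conclusion

Consistency makes co-opetition equilibria computable by linear programming, but one disputed outcome is enough to lose this property under standard complexity assumptions. This remains true when the dispute is relatively tiny and changes neither teammate's ranking of outcomes. In such games, finding a CoE to high precision is PPAD-complete, and deciding the sign of the optimal team utility is $\exists\mathbb R$-hard. Ordinal consistency, small relative inconsistency and a bound on the number of disputed outcomes therefore do not suffice for tractability at this precision, even when imposed together.
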